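# How Close Must EM Start? Sharp Finite-Sample Basins for Mixtures of Well-Separated Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the EM algorithm, run on a single sample of size $n$, for a mixture of $k$ spherical Gaussians in $\mathbb R^d$ with separation $\Delta=\Omega(\sqrt{\log k})$. Population EM converges from a neighborhood of the true means of radius $\Theta(\Delta)$. We ask how much of this neighborhood remains in the basin of attraction on the sample. For balanced mixtures with $k\le d\le \mathrm{poly}(k)$ and $\Delta^2$ a large multiple of $\log k$, the worst-case radius is $\Theta(\min\{\Delta,\ \Delta^2\sqrt{n/(k^2d)}\})$. Hence the whole neighborhood is safe only from $\Theta(k^2d/\log k)$ samples on, although $O(kd)$ samples suffice to estimate the means. Below $\Theta(k^{3/2}d/\log k)$ samples, EM can fail from a start that already attains the optimal statistical rate. We also show that the tolerance for the initial variances is $\Delta/\sqrt d$, and that in high dimension the ordinary $k$-means initialization makes EM collapse even when it is given the true centers.

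## 1 Introduction

A spherical Gaussian mixture has density $\sum_{i=1}^k\pi_i^*\mathcal N(\mu_i^*,\sigma_i^{*2}I_d)$. We observe $n$ unlabeled samples and wish to estimate all weights, means and variances. The standard method is the Expectation-Maximization (EM) algorithm, whose output depends on where it starts. Write $\pi_{\min}$ for the least weight, and $\Delta$ for the least distance between components in units of standard deviation.

Kwon and Caramanis (2020) proved that when $\Delta\gtrsim\sqrt{\log k}$, EM converges from a neighborhood of radius $\Delta/16$ with only $\tilde O(d/\pi_{\min})$ samples. Their theorem has two unusual features. Every iteration uses fresh samples. Also, the initial variances must have relative error $O(1/\sqrt d)$, for which they designed a special quantile estimator. Later published analyses reuse one sample and work uniformly over the neighborhood, but for balanced mixtures at logarithmic separation they need at least $k^{5/2}d$ samples, up to logarithms.

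One might suspect that these restrictions are artifacts of the proofs, and that the population basin survives as soon as $n\gg kd$. We therefore ask:

> *On a given sample of size $n$, how large a neighborhood of the truth lies in the basin of attraction of EM?*

The question matters because an initializer is normally computed from the same sample, and its accuracy is normally all that is known about it.

**Main Contributions.**

- We show that EM converges, at the optimal statistical error, from *every* set of initial means within normalized distance of order
$$\min\Big\{\Delta,\ \Delta^2\sqrt{n\pi_{\min}/(kd)}\Big\}$$
of the truth (Theorem 1; the formula is for $d\ge\log(k/\delta)$, with $\delta$ the failure probability). Weights and variances may be unknown and unequal, components may be concentric, and neither the diameter nor the ratio of variances enters.

- We show that this radius cannot be improved beyond a constant (Theorem 4). From a slightly larger ball there is a start that traps EM forever. This remains true when the weights and variances are known.

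- We show that relative errors $c\Delta/\sqrt d$ in the initial variances are harmless, while errors $C(\Delta+\sqrt{\log n})/\sqrt d$ can make a component collapse onto one sample point. The usual within-cluster variances of $k$-means cause this collapse in high dimension (Theorem 5).

For balanced mixtures with $k\le d\le\mathrm{poly}(k)$ and $\Delta^2$ a large multiple of $\log k$, the first two results give the following thresholds, up to constants.

| What is known about the initial means | Samples needed to guarantee success |
|---|---|
| Within $\Delta/4$, independent of the sample | $kd$ |
| Within the optimal error $O(\sqrt{kd/n})$, may depend on the sample | $k^{3/2}d/\log k$ |
| Within $\Delta/4$, may depend on the sample | $k^2d/\log k$ |

### 1.1 Prior Art

**Separation-Based Learning.** Regev and Vijayaraghavan (2017) identified $\sqrt{\log k}$ as the order of separation needed for polynomial sample complexity. Arora and Kannan (2005) observed that a difference of variances can replace a difference of means. Our definition of $\Delta$ includes this effect.

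**Local Analyses of EM.** Balakrishnan et al. (2017) combined population contraction with uniform concentration. Yan et al. (2017) and Zhao et al. (2020) extended this approach to many components. For known weights and identity covariances, Segol and Nadler (2021) reached any radius $\lambda\Delta$ with $\lambda<1/2$, using $\tilde O(k^3d)$ samples in the balanced case. Bing et al. (2025) allow an unknown common covariance and obtain the optimal error up to logarithms. At logarithmic separation their two analyses need at least $k^{5/2}d$ and $k^4d$ samples, up to logarithms. In the spherical setting we lower the uniform requirement to $k^2d/\Delta^2$ and prove that it cannot be lowered further.

**Lloyd's Algorithm.** Lu and Zhou (2016) and Gao and Zhang (2022) analyze hard assignments by comparison with the estimator that knows the labels. We borrow this comparison, and the idea of weighting each misassignment by a squared separation. Bing et al. (2025) use a soft version of that loss. They also bound the statistical error through the Lipschitz constant of the sample EM map, as we do.

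**Failure of EM.** Fits in which one component covers two clusters appear in Dasgupta and Schulman (2007) and Jin et al. (2016), where they arise from random starts. The unbounded likelihood is classical (Kiefer and Wolfowitz, 1956), and Biernacki and Chrétien (2003) showed that degenerate points attract EM locally. Lederman et al. (2026) show that Lloyd's algorithm has many spurious fixed points when the dimension is large compared with the sample size. Our failures start next to the true parameters, with enough samples to estimate them.

### 1.2 A Roadmap and Proof Outline

**Why the Basin Shrinks.** Move a center by distance $r$, against the noise of $N$ of its own points. The squared distance of each of these points grows by about $r\sqrt{d/N}$. So the center can disown $N\approx dr^2/\Delta^4$ points. If all centers disown points in favor of one neighbor, that neighbor receives $kdr^2/\Delta^4$ foreign points. It is dragged away once they outnumber its own $n\pi_{\min}$ points.

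**Analysis of the Sample EM Algorithm.** We show that nothing worse can happen. The total misassignment is controlled by the sum of squared displacements of the centers. After two iterations EM is close to the labeled estimator, where it is a contraction.

**Permanent Failure.** A bad first step does not imply that EM fails. We arrange for one component to be left with a single sample point. In high dimension it can never acquire another.

## 2 Preliminaries and Notation

Let $k\ge2$. Sample $a\in[n]$ has label $j(a)$, and $X_a=\mu^*_{j(a)}+\sigma^*_{j(a)}z_a$ with $z_a\sim\mathcal N(0,I_d)$. Put $I_j=\{a:j(a)=j\}$ and $m=n\pi_{\min}$. Define
$$\Delta_{ij}^2=\frac{\|\mu_i^*-\mu_j^*\|^2+d(\sigma_i^*-\sigma_j^*)^2}{(\sigma_i^*\vee\sigma_j^*)^2},\qquad \Delta_i=\min_{j\ne i}\Delta_{ij},\qquad \Delta=\min_i\Delta_i .$$

For parameters $\theta=(\pi_i,\mu_i,\sigma_i)_i$, the *score* of point $a$ for component $i$ is $\Gamma_{ai}=\|X_a-\mu_i\|^2/\sigma_i^2+d\log\sigma_i^2$. One EM iteration is
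$$\text{(E-step)}\quad w_{ai}=\frac{\pi_ie^{-\Gamma_{ai}/2}}{\sum_l\pi_le^{-\Gamma_{al}/2}},$$
$$\text{(M-step)}\quad \pi_i^+=\frac1n\sum_aw_{ai},\qquad \mu_i^+=\frac{\sum_aw_{ai}X_a}{\sum_aw_{ai}},\qquad \sigma_i^{+2}=\frac{\sum_aw_{ai}\|X_a-\mu_i^+\|^2}{d\sum_aw_{ai}}.$$
We write $W(\theta)=(w_{ai})$. In Theorems 1 and 4, the weights, the variances, or both may instead be *frozen* at their true values.

We use the normalized coordinates
$$p_i=\pi_i/\pi_i^*,\qquad u_i=(\mu_i-\mu_i^*)/\sigma_i^*,\qquad s_i=\sigma_i^2/\sigma_i^{*2},\qquad q_i=\sqrt d\,(s_i-1).$$
The distance $\|\theta-\theta'\|_2$ is Euclidean in $(p_i,u_i,q_i)_i$, and $\mathrm{err}(\theta)=\max_i\max\{|p_i-1|,\|u_i\|,|q_i|\}$.

Fix $\lambda\in[1/4,1/2)$ and put $\kappa=1-2\lambda$. For a small constant $c_0=c_0(\lambda)$, let
$$\mathcal U=\Big\{\theta:\ \|u_i\|\le\lambda\Delta_i,\ \ |s_i-1|\le\min\{\kappa,\ c_0\Delta/\sqrt d\},\ \ \pi_i\ge\pi_{\min}/2\ \text{ for all } i\Big\}.$$
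For $\lambda=1/4$ and large $\Delta$, this contains the initialization region of Kwon and Caramanis.

## 3 Convergence Analysis of the EM Algorithm on a Single Sample

**Theorem 1.** *There are constants $c_0,c_1,C_1,C_2>0$, depending only on $\lambda$, such that the following holds. Let $0<\delta<1/2$ and $L=\log(k/\delta)$, and suppose*
$$\Delta^2\ge C_1\log(1/\pi_{\min}),\qquad \epsilon^2:=\frac{d+L^2/d}{n\pi_{\min}}\le\frac1{C_1}.$$
*Fix vectors $\nu_i$ with $\|\nu_i-\mu_i^*\|\le\lambda\sigma_i^*\Delta_i$. With probability at least $1-\delta$, EM has a fixed point $\hat\theta$ with $\mathrm{err}(\hat\theta)\le C_2\epsilon$ and the following property. For every $\theta^{(0)}\in\mathcal U$ with*
$$\sum_{i=1}^k\frac{\|\mu_i^{(0)}-\nu_i\|^2}{\sigma_i^{*2}\Delta_i^2}\le\frac{c_1\Delta^2}{\epsilon^2},\tag{1}$$
*the iterates satisfy $\|\theta^{(t)}-\hat\theta\|_2\le2^{-t}$ for all $t\ge2$.*

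Take $\nu_i=\mu_i^*$. Then the basin contains all $\theta\in\mathcal U$ with
$$\max_i\|u_i\|\le\frac{\sqrt{c_1}\,\Delta^2}{\epsilon\sqrt k}.\tag{2}$$
If $\epsilon^2\le c_1\Delta^2/k$, it contains all of $\mathcal U$. Alternatively, take $\nu_i=\mu_i^{(0)}$. This covers any start whose means are independent of the sample, with no further condition on $n$.

We work in moment coordinates. With $y_i(x)=(x-\mu_i^*)/\sigma_i^*$, let
$$T_i(x)=\Big(1,\ y_i(x),\ \frac{\|y_i(x)\|^2-d}{\sqrt d}\Big),\qquad M_i(W)=\frac1{n\pi_i^*}\sum_aw_{ai}T_i(X_a).$$
Write $M_i=(M_{i0},M_{i1},M_{i2})$. The M-step is the map $\theta=\Theta(M)$ given by
$$p_i=M_{i0},\qquad u_i=M_{i1}/M_{i0},\qquad q_i=M_{i2}/M_{i0}-\|u_i\|^2/\sqrt d,\tag{3}$$
with frozen parameters set to their true values. Thus EM iterates $F(M)=M(W(\Theta(M)))$.

The truth corresponds to $M_i^*=(1,0,0)$. Let $\bar M$ be the moments of the true assignment $w_{ai}=\mathbb 1\{j(a)=i\}$, and let $\bar u_i$ be the average of $z_a$ over $I_i$.

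Appendix B defines costs $H_{ai}\ge\Delta^2$ for $i\ne j(a)$. They depend only on the sample and the true parameters. For a small constant $c_2$, put
$$\ell(W)=\sum_a\sum_{i\ne j(a)}w_{ai}H_{ai},\qquad D=d+L^2/d+ne^{-c_2\Delta^2},\qquad \eta=D/m.$$
For large $C_1$ we have $\eta\le\epsilon^2+\pi_{\min}^2$, and $\eta$ is as small as we wish. The next two lemmas assume the hypotheses of Theorem 1.

**Lemma 2 (E-step).** *Let $u^\nu_i=(\nu_i-\mu_i^*)/\sigma_i^*$. With probability $1-O(\delta)$, for all $\theta\in\mathcal U$ and each $e\in\{0,\bar u,u^\nu\}$,*
$$\ell(W(\theta))\le CD\Big(1+\sum_i\|u_i-e_i\|^2/\Delta_i^2\Big).$$
*There is a constant $K$ such that the sum can be dropped if $\Delta^2>Kd$.*

**Lemma 3 (M-step and contraction).** *With probability $1-O(\delta)$, every row-stochastic $W$ satisfies*
$$\|M(W)-\bar M\|_2\le C\,\frac{\ell(W)+D}{m\Delta},\qquad |M_{i0}(W)-\bar M_{i0}|\le\frac{\ell(W)}{m\Delta^2}.$$
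*Moreover, if $\max_i\|M_i-M_i^*\|\le1/10$, the Jacobian of $F$ at $M$ has operator norm at most $C\big(\ell(W(\Theta(M)))+D\big)/m$.*

Condition (1) makes the first loss small compared with $m\Delta^2$. The two lemmas then bring the loss down to $O(D)$, where $F$ contracts by a factor $O(\eta)$. The proofs are in Appendix B.

## 4 Necessity of the Initialization Conditions

### 4.1 The Means

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Suppose $\pi_{\min}\le1/k$, $m=n\pi_{\min}\ge d$, $\Delta^2\ge C\log n$, $d\ge C\Delta^4$, and*
$$r:=C\Delta^2\sqrt{\lceil m/k\rceil/d}\le\Delta/16.$$
*Then there is a mixture of $k$ unit-variance Gaussians, with least weight $\pi_{\min}$ and separation $\Delta$, that has the following property with probability at least $1-1/n$. There are initial means with $\max_i\|\mu_i^{(0)}-\mu_i^*\|\le r$ such that EM, started from these means and the true weights and variances, satisfies*
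$$\min_j\|\mu_1^{(t)}-\mu_j^*\|\ge\sqrt d/2\qquad\text{for all }t\ge2.$$

When $m\ge k$, the radius $r$ matches (2) up to a constant. Setting $r\asymp\Delta$ and $r\asymp\sqrt{d/m}$ gives the last two rows of the table. At $n\asymp kd$ and $\Delta^2\asymp\log k$, the bad means are within $O(\log k/\sqrt k)$ of the truth. They are much more accurate than the labeled sample means, whose error is of constant order.

The proof is in Appendix C. It applies equally to Lloyd's algorithm.

### 4.2 The Variances and the $k$-Means Initializer

Say that EM *collapses* if $\mu_1^{(t)}$ converges to a sample point and $\sigma_1^{(t)}\to0$. Let $\mathbf e_1$ be the first coordinate vector, and consider
$$\tfrac13\mathcal N(0,I_d)+\tfrac13\mathcal N(\Delta\mathbf e_1,I_d)+\tfrac13\mathcal N(-\Delta\mathbf e_1,2I_d).\tag{4}$$
This mixture has separation $\Delta$ when $d\ge6\Delta^2$.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for the mixture (4), with $\Delta\ge C$ and $n\ge d$.*

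*(a) Suppose $C\sqrt{(\Delta^2+\log n)/d}\le g\le1/C$. Start EM at the true parameters, except that $\sigma_1^2=1+g$. Then EM collapses with probability at least $1-C\sqrt{\log n/(dg^2)}$.*

*(b) Suppose $d\ge e^{\Delta^2}$ and $n\le e^{d^{1/4}}$. Assign each sample point to the nearest true mean, and start EM from the proportions, means and variances of the three cells. Then EM collapses with probability at least $1-Cd^{-1/20}$.*

When $\Delta^2\gtrsim\log n$, part (a) matches the tolerance $c_0\Delta/\sqrt d$ in Theorem 1.

The initializer in (b) is Algorithm 1 of Kwon and Caramanis, with their quantile step replaced by the ordinary sample variance. It misclassifies only a fraction $e^{-\Theta(\Delta^2)}$ of the points. That is enough to move a variance outside the tolerance, so their extra step cannot simply be omitted. The proof is in Appendix D.

### 4.3 Discussion on Initialization

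Theorem 4 is a worst-case statement, over both mixtures and starting points. It does not say that a particular spectral initializer fails. It says that accuracy alone cannot certify an initializer. By Theorem 1, computing the initial means on a separate batch removes the difficulty.

The condition $\Delta^2\ge C\log n$ in Theorem 4 is of the same order as the separation in Theorem 1 when $d$ and $1/\pi_{\min}$ are polynomial in $k$. We have no matching lower bound for larger $d$ at separation $\sqrt{\log k}$.

## 5 Conclusion

On a sample large enough for estimation, the basin of EM can be polynomially narrower than the population basin. We determined its worst-case radius in the means and in the variances. It remains open to describe the radius for each individual mixture, and to decide whether common initializers ever find the bad directions of Theorem 4.

## Appendix A. Useful Technical Lemmas

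We use the bound of Laurent and Massart (2000): $\chi^2_d-d$ lies in $[-2\sqrt{dx},\ 2\sqrt{dx}+2x]$ with probability at least $1-2e^{-x}$. We write $f(x)=x-1-\log x$, and note that $f(x)\ge(\sqrt x-1)^2$.

**Lemma 6.** *Let $B_1,\dots,B_n\ge0$ be independent with $\mathbb Ee^{cB_a}\le1+\beta$, and let $L\ge1$. With probability at least $1-3e^{-L}$,*
$$\sum_aB_a\le C(n\beta+L),\qquad\sum_aB_a^2\le C(n\beta+L^2),$$
*where $C$ depends only on $c$.*

*Proof.* The first bound is Markov's inequality for $e^{c\sum B_a}$. Markov's inequality for $\sum(e^{cB_a}-1)$ gives $\max B_a\le R:=(L+\log(1+n\beta))/c$ with probability $1-e^{-L}$. For $0\le B\le R$, convexity gives
$$e^{cB^2/(2R)}-1\le\frac BR(e^{cB/2}-1)\le\frac2{cR}(e^{cB}-1).$$
Hence $\sum B_a^2\mathbb 1\{B_a\le R\}\le4n\beta/c^2+2RL/c$ with probability $1-e^{-L}$. Finally, $RL\le C(L^2+n\beta)$. ∎

**Lemma 7.** *For $\tau\ge0$, with probability at least $1-e^{-L}$,*
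$$\sup_{\|v\|\le1}\sum_a(\langle z_a,v\rangle^2-\tau)_+\le C(d+L+ne^{-\tau/16}).$$

*Proof.* The sum is convex in $v$. The unit ball lies in the convex hull of $2\mathcal V$, where $\mathcal V$ is a $1/2$-net of the sphere of size at most $5^d$. For $\|v\|=2$,
$$\mathbb E\exp\big((\langle z,v\rangle^2-\tau)_+/16\big)\le1+\sqrt2e^{-\tau/16}.$$
Apply Markov's inequality and a union bound. ∎

**Lemma 8.** *Under the hypotheses of Theorem 1, with probability $1-O(\delta)$, we have $\|\bar M_i-M_i^*\|\le C\epsilon$ and $\|F(M^*)_i-M_i^*\|\le C\epsilon$ for all $i$.*

*Proof.* Let $w$ be either $\mathbb 1\{j(a)=i\}$ or $w_{ai}(\theta^*)$. In both cases $0\le w\le1$, and $\mathbb E[w\,\varphi(X_a)]=\pi_i^*\mathbb E[\varphi(X_a)\mid j(a)=i]$ for every integrable $\varphi$. Thus $\mathbb E[wT_i]=\pi_i^*M_i^*$. Also, $\mathbb E|w\langle T_i,v\rangle|^l\le\pi_i^*C^ll!$ for unit $v$ and $l\ge2$.

Bernstein's inequality and a net of size $5^{d+2}$ bound the deviation by $C(\sqrt{(d+L)/m}+(d+L)/m)$. This is at most $C\epsilon$, because $2L\le d+L^2/d$. ∎

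## Appendix B. Proofs for Section 3

Constants here depend only on $\lambda$. We choose $K$ first, then $\gamma$ and $c_0$, then $c_2$, and finally $c_1$ and $C_1$. We use $k\le1/\pi_{\min}$ to absorb powers of $k$ and $1/\pi_{\min}$ into factors $e^{-c\Delta^2}$.

### B.1 Costs and Margins

Condition on the labels. Fix $a$ and $i\ne j=j(a)$, and write
$$z=z_a,\qquad \rho=\sigma_j^*/\sigma_i^*,\qquad b=(\mu_j^*-\mu_i^*)/\sigma_i^*,\qquad y=y_i(X_a)=b+\rho z,$$
$$A=A_{ji}=\|b\|^2+d(\rho-1)^2=(1\vee\rho)^2\Delta_{ij}^2.$$
For $\theta\in\mathcal U$ we have $w_{ai}\le(2/\pi_{\min})e^{-G/2}$, where
$$G=\Gamma_{ai}-\Gamma_{aj}=\frac{\|y-u_i\|^2}{s_i}-\frac{\|z-u_j\|^2}{s_j}-d\log\frac{\rho^2s_j}{s_i}.$$

Call $(j,i)$ *near* if $\rho\le K$ and $\Delta_{ij}^2\le Kd$, and *far* otherwise. In each case we define a quantity $Q_{ai}\ge\Delta^2$, and what it means for $(a,i)$ to be *regular*. Neither depends on $\theta$. The cost is $H_{ai}=Q_{ai}+Q_{ai}^2/d$. We shall prove that
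$$\mathbb E\big[e^{cQ_{ai}}\mathbb 1\{(a,i)\text{ is irregular}\}\big]\le Ce^{-c\Delta^2}.\tag{5}$$

**Far pairs.** We use $2\lambda\le s_i,s_j\le2(1-\lambda)$, together with
$$\|y-u_i\|^2\ge(1-\lambda)\big(\|y\|^2-\|u_i\|^2/\lambda\big),\qquad \|z-u_j\|^2\le\|z\|^2/\kappa+\|u_j\|^2/(2\lambda).$$
These give, on all of $\mathcal U$,
$$G\ge\underline G:=\tfrac12\|y\|^2-\big(\tfrac12-\tfrac\kappa4\big)\Delta_{ij}^2-\tfrac2\kappa\|z\|^2-d\log(3\rho^2).$$
Put $Q=\|y\|^2+\|z\|^2+\Delta_{ij}^2+d$. Call $(a,i)$ regular if $\underline G\ge\kappa Q/64$.

Let $\Xi=\kappa Q/32-\underline G$, $\alpha=\kappa/32$ and $\alpha'=\alpha(1-\kappa/16)$. We have
$$\mathbb Ee^{-\alpha'\|y\|^2}=(1+2\alpha'\rho^2)^{-d/2}\exp\Big(-\frac{\alpha'\|b\|^2}{1+2\alpha'\rho^2}\Big),\qquad\frac{\|b\|^2}{1+2\alpha'\rho^2}\ge\frac{\Delta_{ij}^2-d}{1+2\alpha'}.$$
Also $\alpha'/(1+2\alpha')\ge\alpha(1-\kappa/8)$. Apply Cauchy–Schwarz to the factors of $e^{\alpha\Xi}$ involving $y$ and $z$. The factor involving $z$ contributes at most $C^d$, so
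$$\mathbb Ee^{\alpha\Xi}\le C^d(1\vee\rho)^{-d/4}\exp(-5\alpha\kappa\Delta_{ij}^2/32).$$
For large $K$, either of $\rho>K$ and $\Delta_{ij}^2>Kd$ makes this at most $e^{-\alpha\kappa\Delta^2/8}$. An irregular pair has $\Xi\ge\kappa Q/64$, so (5) follows.

**Near pairs.** Here $\Delta_{ij}^2\le A\le K^3d$. Let $x=\langle z,b\rangle/\|b\|$, with $x=0$ if $b=0$. Let $\zeta=\|z\|^2-d$ and $\psi=\min\{\zeta^2/d,|\zeta|\}$. Put $Q=A+x^2+\psi$, and call $(a,i)$ regular if $x^2+\psi\le\gamma^2A$.

The Gaussian and chi-square tail bounds give $\mathbb Ee^{c(x^2+\psi)}\le C$. An irregular pair has $Q\le(1+\gamma^{-2})(x^2+\psi)$ and $x^2+\psi>\gamma^2\Delta^2$. This proves (5).

Take $\gamma^2\le K^{-3}$. A regular pair then satisfies
$$|x|\le\gamma\sqrt A,\qquad|\zeta|\le\gamma\sqrt{dA},\qquad Q\le2A,\qquad H\le CA.$$
Expand
$$G=\frac{\|b-u_i\|^2}{s_i}+df\Big(\frac{\rho^2}{s_i}\Big)-\frac{\|u_j\|^2}{s_j}-df\Big(\frac1{s_j}\Big)+2\Big\langle z,\frac{\rho(b-u_i)}{s_i}+\frac{u_j}{s_j}\Big\rangle+\Big(\frac{\rho^2}{s_i}-\frac1{s_j}\Big)\zeta.$$
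Since $f(x)\ge(\sqrt x-1)^2$, the first two terms are at least
$$\frac1{s_i}\Big\|\big(b,\sqrt d(\rho-1)\big)-\big(u_i,\sqrt d(\sqrt{s_i}-1)\big)\Big\|^2\ge\frac{(1-\lambda-c_0)^2}{2(1-\lambda)}A\ge\Big(\frac{1-\lambda}2-c_0\Big)A.$$
The next two terms are at least $-(\lambda/2+Cc_0^2)A$. Also, $|\rho^2/s_i-1/s_j|\le C\sqrt{A/d}$.

Call a near pair *$\gamma$-exposed by $u$* if $|\langle z,u_i\rangle|\vee|\langle z,u_j\rangle|>\gamma A$. A regular pair that is not exposed has $G\ge(\kappa/2-Cc_0-C\gamma)A$. For small $c_0$ and $\gamma$, this is at least $\kappa Q/64$.

### B.2 Proof of Lemma 2

Define
$$\Phi_\gamma(u)=\sum_a\max\{A_{j(a)i}:\ (a,i)\text{ is near and $\gamma$-exposed by }u\},\qquad\max\emptyset=0.$$
We split $\ell(W(\theta))$ into three parts.

- A regular pair that is far or unexposed contributes at most $(2/\pi_{\min})(Q+Q^2)e^{-\kappa Q/128}\le e^{-c\Delta^2}$. These pairs total at most $CD$.
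- Let $B_a$ be the largest $Q_{ai}$ over irregular pairs $(a,i)$, or zero if there are none. Since $\sum_iw_{ai}=1$, irregular pairs total at most $\sum_a(B_a+B_a^2/d)$. By (5) and Lemma 6, this is at most $CD$.
- Regular exposed pairs total at most $C\Phi_\gamma(u)$.

If $\Delta^2>Kd$ there are no near pairs, and we are done. Otherwise we use
$$\Phi_\gamma(u)\le\Phi_{\gamma/2}(e)+\Phi_{\gamma/2}(u-e).$$

*Fixed centers.* Let $e$ be deterministic with $\|e_i\|\le\Delta_i$. A near pair is $\gamma/4$-exposed by $e$ with probability at most $4e^{-\gamma^2A/32}$. Lemma 6 gives $\Phi_{\gamma/2}(e)\le\Phi_{\gamma/4}(e)\le CD$. This covers $e=0$ and $e=u^\nu$.

*The labeled center.* Given the labels, let $\bar u'$ be an independent copy of $\bar u$. The vectors $z_a'=z_a-\bar u_{j(a)}+\bar u'_{j(a)}$ are i.i.d. standard normal and independent of $\bar u$.

By Lemma 8, all $\|\bar u_i\|$ and $\|\bar u_i'\|$ are at most 1 with probability $1-O(\delta)$. Then $|\langle z_a-z_a',\bar u_l\rangle|\le2\le\gamma\Delta^2/4$. So $\Phi_{\gamma/2}(\bar u)$ is at most $\Phi_{\gamma/4}(\bar u)$ computed from the $z'_a$. The latter is at most $CD$ by the fixed case.

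*Displacements.* Let $h=u-e$, so that $\|h_l\|\le\Delta_l$. Put $\hat h_l=h_l/\|h_l\|$ and $\tau=\gamma^2\Delta^2/8$. Suppose $|\langle z_a,h_l\rangle|>\gamma A/2$ for some $l\in\{i,j(a)\}$. Since $A\ge\Delta_l^2$, we get $\langle z_a,\hat h_l\rangle^2\ge2\tau$, and hence
$$A\le\frac{4\|h_l\|^2}{\gamma^2A}\langle z_a,\hat h_l\rangle^2\le\frac{8\|h_l\|^2}{\gamma^2\Delta_l^2}\big(\langle z_a,\hat h_l\rangle^2-\tau\big)_+.$$
Sum over $a$ and $l$ and apply Lemma 7. This gives $\Phi_{\gamma/2}(h)\le CD\sum_l\|h_l\|^2/\Delta_l^2$, simultaneously for all such $h$. ∎

### B.3 Proof of Lemma 3

Let $v\in\mathbb R^{d+2}$ be a unit vector with middle block $v'$. We claim that for $i\ne j(a)$ and $l\in\{i,j(a)\}$,
$$\langle T_l(X_a),v\rangle^2\le CH_{ai}+C(\langle z_a,v'\rangle^2-\tau)_+.\tag{6}$$

For a far pair, $\|T_l(X_a)\|^2\le CH_{ai}$. For a near pair, the middle blocks of the two vectors are $z$ and $b+\rho z$, and $\|b\|^2+\tau\le2A$. Their last coordinates are
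$$\zeta/\sqrt d\qquad\text{and}\qquad\big(\|b\|^2+2\rho\|b\|x+(\rho^2-1)d+\rho^2\zeta\big)/\sqrt d.$$
The squares of these are at most $C(A+x^2+\zeta^2/d)\le CH_{ai}$, because $\zeta^2/d\le\psi+\psi^2/d$. This proves (6).

Put $x_{ai}=|w_{ai}-\mathbb 1\{j(a)=i\}|$. Let $\ell_i$ be the sum of those terms $w_{al}H_{al}$ of $\ell=\ell(W)$ for which $i\in\{l,j(a)\}$. Then $\ell_i\le\ell$ and $\sum_i\ell_i=2\ell$. By (6) and Lemma 7,
$$\sum_ax_{ai}\le\ell_i/\Delta^2,\qquad\sum_ax_{ai}\langle T_i(X_a),v\rangle^2\le C(\ell_i+D).\tag{7}$$
The first inequality gives the bound on $M_{i0}$. Cauchy–Schwarz gives $\|M_i(W)-\bar M_i\|^2\le C\ell_i(\ell_i+D)/(m\Delta)^2$. Summing over $i$ gives the bound on $M$.

For the Jacobian, let $\phi_i^*$ be the true density of component $i$. Then $w_{ai}\propto\pi_i^*\phi_i^*(X_a)e^{\langle\vartheta_i,T_i(X_a)\rangle}$, where
$$\vartheta_i=\Big(\log p_i-\frac{\|u_i\|^2}{2s_i}-\frac d2f(1/s_i),\ \ \frac{u_i}{s_i},\ \ \frac{q_i}{2s_i}\Big).$$
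The derivative of $\frac d2f(1/s_i)$ with respect to $q_i$ is $q_i/(2s_i^2)$. Hence, by (3), the map $M_i\mapsto\vartheta_i$ has derivative bounded by an absolute constant on $\|M_i-M_i^*\|\le1/10$.

The derivative of $\vartheta\mapsto(\sum_aw_{ai}T_i(X_a))_i$ is the Hessian of a sum of log-sum-exp functions. It is therefore positive semidefinite. By (7), its quadratic form at $(v_i)_i$ is
$$\sum_a\operatorname{Var}_{i\sim w_a}\langle v_i,T_i(X_a)\rangle\le2\sum_i\sum_ax_{ai}\langle v_i,T_i(X_a)\rangle^2\le C(\ell+D)\sum_i\|v_i\|^2.$$
Dividing block $i$ by $n\pi_i^*\ge m$ finishes the proof. ∎

### B.4 Proof of Theorem 1

Work on the events of Lemmas 2, 3 and 8. Dividing $\delta$ by a constant makes their total failure probability at most $\delta$. Let $\omega>0$ be a small constant.

*First iteration.* The sum $S$ in (1) is at most $k$, so $\eta S\le c_1\Delta^2+1$. For small $c_1$ and large $C_1$, Lemma 2 with $e=u^\nu$ gives $(\ell+D)/m\le\omega\Delta^2$. If $\Delta^2>Kd$, it gives $(\ell+D)/m\le\omega$. In both cases Lemma 3 yields
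$$\|M^{(1)}-\bar M\|_2\le C\omega\min\{\Delta,\sqrt d\},\qquad|M_{i0}^{(1)}-\bar M_{i0}|\le\omega.$$
By (3) and Lemma 8,
$$\|u_i^{(1)}-\bar u_i\|\le C\|M_i^{(1)}-\bar M_i\|,\qquad \|u_i^{(1)}\|\vee|q_i^{(1)}|\le C(\omega+\epsilon)\min\{\Delta,\sqrt d\}.$$
For small $\omega$ and $\epsilon$, it follows that $\theta^{(1)}\in\mathcal U$ and $\sum_i\|u_i^{(1)}-\bar u_i\|^2\le\Delta^2$.

*An invariant set.* Call $\theta\in\mathcal U$ *good* if $\sum_i\|u_i-e_i\|^2\le\Delta^2$ for $e=\bar u$ or for $e=0$. By Lemma 2, a good $\theta$ has $\ell(W(\theta))\le CD$. By Lemma 3, there is then a constant $C_3$ such that $M(W(\theta))$ lies in
$$\mathcal K=\Big\{M:\ \|M-\bar M\|_2\le C_3\eta,\ \ \sum_i\pi_i^*M_{i0}=1\Big\}.$$
In particular, $M^{(2)}$ and $F(M^*)$ lie in $\mathcal K$.

For small $\eta$, the point $\Theta(M)$ is good for every $M\in\mathcal K$. So $F$ maps the compact convex set $\mathcal K$ into itself. By Lemma 3, its Lipschitz constant there is at most $C\eta\le1/2$.

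Let $\hat M$ be the unique fixed point in $\mathcal K$, and put $\hat\theta=\Theta(\hat M)$. Since $\Theta$ is Lipschitz on $\mathcal K$, we get $\|\theta^{(t)}-\hat\theta\|_2\le C(C\eta)^{t-1}\le2^{-t}$ for $t\ge2$.

*Statistical error.* If $\epsilon\ge\pi_{\min}$, then $\eta\le2\epsilon^2$. Hence $\|\hat M_i-M_i^*\|\le C_3\eta+C\epsilon\le C\epsilon$.

If $\epsilon<\pi_{\min}$, then $\|F(M^*)-M^*\|_2\le C\epsilon\sqrt k\le C\sqrt\epsilon$. Every point of the segment from $M^*$ to $F(M^*)$ therefore gives a good parameter, and $F$ is $C\eta$-Lipschitz along this segment. Consequently
$$\|\hat M-F(M^*)\|_2\le2\|F(F(M^*))-F(M^*)\|_2\le C\eta\epsilon\sqrt k\le C\epsilon,$$
where the last step uses $\eta\le2\pi_{\min}^2$. Lemma 8 again gives $\|\hat M_i-M_i^*\|\le C\epsilon$.

In both cases, (3) gives $\mathrm{err}(\hat\theta)\le C_2\epsilon$. ∎

## Appendix C. Proof of Theorem 4

In this appendix and the next, the constants in $O(\cdot)$ are absolute and do not depend on the large constant $C$.

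**Lemma 9.** *Suppose $1.9d\le\|X_a-X_{a_0}\|^2\le4d$ for all $a\ne a_0$, and $\sum_{a\ne a_0}w_{a1}\le\tau w_{a_01}$ with $\tau\le10^{-3}$. After the M-step, $\|\mu_1-X_{a_0}\|\le2\tau\sqrt d$. Moreover, for all $a\ne a_0$:*

- *if $\sigma_1$ is frozen at 1, then $\Gamma_{a_01}\le d/100$ and $\Gamma_{a1}\ge1.8d$;*
- *if $\sigma_1$ is updated, then $\sigma_1^2\le4\tau$, $\Gamma_{a_01}\le-3d$ and $\Gamma_{a1}\ge d/\sigma_1^2\ge250d$.*

*Proof.* The bound on $\mu_1$ is the triangle inequality. It implies $\|X_a-\mu_1\|^2\ge1.8d$, which settles the frozen case.

The weighted mean minimizes the weighted sum of squares, so $d\sigma_1^2\le4\tau d$. Also $\sigma_1>0$, since all responsibilities are positive. The point $a_0$ carries at least half the weight, so $\|X_{a_0}-\mu_1\|^2\le2d\sigma_1^2$. Hence $\Gamma_{a_01}\le2d+d\log(4\tau)\le-3d$. Finally, $1.8/x+\log x\ge1/x$ for all $x>0$. ∎

**The mixture.** Let $\Lambda=\log n$ and $N=\lceil20m/(k-2)\rceil$. The hypotheses imply
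$$k\ge(16C\Delta)^2,\qquad N\le40\lceil m/k\rceil\le d/(C\Delta)^2,\qquad N\le m/20.$$
Choose a unit vector $v_1$, and unit vectors $v_3,\dots,v_k$ orthogonal to $v_1$ with pairwise inner products at most $1/50$ in absolute value. Random vectors have this property, since $d\ge C\log k$. The average $\bar v$ of $v_3,\dots,v_k$ has norm at most $1/4$. Put
$$\mu_1^*=0,\qquad\mu_2^*=-\Delta v_1,\qquad\mu_j^*=\Delta(3v_1+4v_j)\quad(j\ge3).$$
Component 1 has weight $\pi_{\min}$, and the others share the rest equally.

The distance between $\mu_1^*$ and $\mu_2^*$ is $\Delta$. For $j\ge3$, the mean $\mu_j^*$ is at distance $5\Delta$ from $\mu_1^*$, and at least $5.6\Delta$ from all other means.

**Typical samples.** Let $a_0=\min I_2$, $\hat z=z_{a_0}/\|z_{a_0}\|$, $\xi_a=\langle z_a,\hat z\rangle$ and $z_a^\perp=z_a-\xi_a\hat z$. For $j\ge3$, let $S_j$ consist of the first $N$ indices in $I_j$ with $\xi_a\ge1$. Define two partitions of $[n]$:
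$$\mathcal P=\Big(I_1\cup\bigcup_jS_j,\ I_2,\ I_3\setminus S_3,\dots,I_k\setminus S_k\Big),\qquad\mathcal P'=\big(\{a_0\},\ (I_1\cup I_2)\setminus\{a_0\},\ I_3,\dots,I_k\big).$$

Given the labels and $z_{a_0}$, the $\xi_a$ with $a\ne a_0$ are i.i.d. standard normal. Given these as well, the $z_a^\perp$ with $a\neq a_0$ are i.i.d. standard normal in $\hat z^\perp$, and all the sets above are determined. Gaussian, chi-square and binomial tail bounds give the following with probability at least $1-1/n$.

1. $|I_1|\le2m$ and $|I_j|\ge m/2$ for all $j$. At least a tenth of each $I_j$ has $\xi_a\ge1$, so the sets $S_j$ exist. Also $|\sum_{a\in I_j\setminus\{a_0\}}\xi_a|\le|I_j|/100$.
2. $\|z_a\|^2=d+O(\sqrt{d\Lambda})$, and $\langle z_a,z_{a'}\rangle=O(\sqrt{d\Lambda})$ for $a\ne a'$. Also $\langle z_a,v_l\rangle=O(\sqrt\Lambda)$, and $\xi_a=O(\sqrt\Lambda)$ for $a\ne a_0$.
3. Let $P$ be one of the $S_j$, or a part of $\mathcal P$ or $\mathcal P'$. For every $a$,
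$$\Big\|\sum_{a'\in P}z_{a'}^\perp\Big\|=O(\sqrt{|P|d}),\qquad\Big\langle z_a^\perp,\sum_{a'\in P\setminus\{a\}}z_{a'}^\perp\Big\rangle=O(\sqrt{|P|d\Lambda}).$$

Say that $W$ *follows* a partition $(P_i)$ if $w_{ai}\le n^{-11}$ whenever $a\notin P_i$. This holds if all mixing weights are at least $1/(2n)$ and each point's score for its own part is smaller than its other scores by $\Delta^2/2$. If $W$ follows a partition into nonempty parts, the next mixing weights are at least $1/(2n)$.

**First E-step.** Keep $\mu_1^{(0)}=\mu_1^*$ and $\mu_2^{(0)}=\mu_2^*$. For $j\ge3$, put
$$\mu_j^{(0)}=\mu_j^*-\frac{30\Delta^2}d\sum_{a\in S_j}z_a.$$
By items 2 and 3, each displacement has norm $O(\Delta^2\sqrt{N/d})\le r$. For $a\ne a_0$, with $S_1=S_2=\emptyset$,
$$\Gamma_{ai}=\|z_a\|^2+\|\mu_{j(a)}^*-\mu_i^{(0)}\|^2+60\Delta^2\,\mathbb 1\{a\in S_i\}+O(\Delta^2/\sqrt C).$$
For $a_0$, the same formula holds with an additional nonnegative term when $i\ge3$, because $\xi_a\ge1$ on $S_i$.

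Apart from $\|z_a\|^2$ and the error term, a point of $S_j$ has score $25\Delta^2$ for component 1, and at least $30\Delta^2$ for every other component. Every other point prefers its own component by at least $\Delta^2/2$. Hence $W(\theta^{(0)})$ follows $\mathcal P$.

**Components fitted to large parts.** Suppose $W$ follows $\mathcal P$ or $\mathcal P'$. Let $P=P_i$ be a part other than $\{a_0\}$, so that $|P|\ge d/4$. The updated $\mu_i$ is within $O(n^{-9})$ of the average of the $X_a$ over $P$.

Let $\bar\mu_P$, $\bar z_P$ and $\bar\xi_P$ be the averages over $P$ of $\mu^*_{j(a)}$, $z_a$ and $\xi_a$. Items 2 and 3 give $\|\bar z_P\|=O(\sqrt\Lambda)$, and $\langle z_a,\bar z_P\rangle=O(\Lambda)$ for $a\ne a_0$. Therefore
$$\|X_a-\mu_i\|^2=\|z_a\|^2+\|\mu_{j(a)}^*-\bar\mu_P\|^2+O(\Delta\sqrt\Lambda)\qquad(a\ne a_0),\tag{8}$$
$$\|X_{a_0}-\mu_i\|^2=\|z_{a_0}\|^2-2\|z_{a_0}\|\bar\xi_P+O(\Delta^2).\tag{9}$$
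All these quantities are $d+O(\sqrt{d\Lambda})$, so $\sigma_i^2=1+O(\sqrt{\Lambda/d})$. It follows that
$$\Gamma_{ai}-\|X_a-\mu_i\|^2=(\|X_a-\mu_i\|^2-d)(\sigma_i^{-2}-1)+df(\sigma_i^{-2})=O(\Lambda).$$
Thus (8) and (9) also hold for the scores, whether or not the variances are frozen.

**Second E-step.** At least nine tenths of $P_1$ comes from the sets $S_j$. Hence $\bar\mu_{P_1}=\alpha\Delta(3v_1+4\bar v)$ for some $\alpha\in[0.9,1]$. This point is at distance at least $2.7\Delta$ from every true mean. For $i\ge2$ we have $\bar\mu_{P_i}=\mu_i^*$.

By (8), the points of $(I_1\cup I_2)\setminus\{a_0\}$ prefer component 2, and the points of $I_j$ with $j\ge3$ prefer component $j$. The margins are at least $\Delta^2$.

Item 1 gives $\bar\xi_{P_1}\ge0.9$, and $\bar\xi_{P_i}\le0.1$ for $i\ge2$. By (9), the point $a_0$ prefers component 1 by at least $\sqrt d\ge\Delta^2$. Hence $W(\theta^{(1)})$ follows $\mathcal P'$.

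**All later steps.** Suppose $W$ follows $\mathcal P'$. After the M-step, all scores for components $i\ge2$ lie in $[0.9d,1.1d]$. By Lemma 9, the point $a_0$ prefers component 1 by at least $d/2$, and every other point rejects component 1 by at least $d/2$.

The point $\bar\mu_{P_2'}$ lies on the segment $[\mu_2^*,\mu_1^*]$. By (8), every $a\ne a_0$ therefore prefers its own part of $\mathcal P'$ by at least $\Delta^2$. So the next $W$ also follows $\mathcal P'$.

By induction, $\|\mu_1^{(t)}-X_{a_0}\|\le1$ for all $t\ge2$. Since $X_{a_0}$ is at distance at least $0.9\sqrt d$ from every true mean, the theorem follows. ∎

## Appendix D. Proof of Theorem 5

**Lemma 10.** *Let $d\ge3$ and $1\le\log n\le d$. Consider at most $n$ independent variables $V_a\sim\chi^2_{d-1}$, and put $Y_a=\beta V_a+R_a$ with constants $\beta>0$ and $R_a$. With probability at least $1-O(\sqrt{\log n}/(\beta\sqrt d))-1/n$, the maximizing index $a_0$ satisfies $\sum_{a\ne a_0}e^{Y_a-Y_{a_0}}\le10^{-4}$.*

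*Proof.* Put $\rho=\sqrt{d\log n}$ and $h=6\rho/d$. We may assume that $\beta/h$ exceeds a large constant. With probability $1-1/n$, all $V_a\le d+7\rho$. The density $\varphi$ of $V_a$ satisfies $(\log\varphi)'\ge-h$ on $(0,d+9\rho]$, and $1/h\le\rho$.

Let $b_a$ be the value of $V_a$ at which $Y_a$ ties the largest of the other variables. It is independent of $V_a$. The sum in question equals
$$\sum_ae^{-\beta(b_a-V_a)}\mathbb 1\{V_a<b_a\}.$$
Terms with $b_a>d+8\rho$ total at most $ne^{-\beta\rho}\le10^{-5}$.

Given $b_a\in(0,d+8\rho]$, term $a$ has expectation at most $\varphi(b_a)/(\beta-h)$. On the other hand, $\mathbb P(V_a>b_a\mid b_a)\ge\varphi(b_a)/(2h)$. The events $\{V_a>b_a\}$ are disjoint. So these terms have total expectation at most $2h/(\beta-h)$, and Markov's inequality finishes the proof. ∎

**Typical samples.** Now put $\Lambda=\Delta^2+\log n$. In both parts of the theorem, $\Lambda/d\le C^{-4}$. Write $X_a=(x_a,X_a')$, with $x_a$ the first coordinate. Let $I_{12}=I_1\cup I_2$, and put $v_a=1$ on $I_{12}$ and $v_a=2$ on $I_3$. With probability $1-O(1/n)$, we have $|I_{12}|,|I_3|\ge n/4$, and
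$$|x_a|=O(\sqrt\Lambda),\qquad\|X_a\|^2=v_ad+O(\sqrt{d\Lambda}),\qquad\langle X_a,X_{a'}\rangle=O(\sqrt{d\Lambda})\quad(a\ne a').\tag{10}$$

**The trap.** Call $W$ *trapped* at $a_0\in I_{12}$ if:

- $w_{a_01}\ge e^{-d}$ and $\sum_{a\ne a_0}w_{a1}\le10^{-3}w_{a_01}$;
- $w_{a2}\ge1-n^{-10}$ on $I_{12}\setminus\{a_0\}$, and $w_{a3}\ge1-n^{-10}$ on $I_3$.

Suppose $W$ is trapped, and perform the M-step. For $i=2,3$, the normalized responsibilities are $O(1/n)$. So (10) shows that $\|\mu_i\|^2$ and all $\langle X_a,\mu_i\rangle$ are $O(\sqrt{d\Lambda})$. Thus $\sigma_2^2=1+O(1/C)$, $\sigma_3^2=2+O(1/C)$, and
$$\Gamma_{a2}/d=v_a+O(1/C),\qquad\Gamma_{a3}/d=v_a/2+\log2+O(1/C).\tag{11}$$
Between these two components, $I_{12}$ prefers component 2 by at least $0.18d$, and $I_3$ prefers component 3 by at least $0.29d$.

Also $\pi_1\ge e^{-1.1d}$ and $\pi_2,\pi_3\ge1/5$. By Lemma 9, the next E-step has $w_{a_01}\ge1/2$, and $w_{a1}\le\exp(-d/(3\sigma_1^2))$ for $a\ne a_0$. So it is trapped again.

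A second use of Lemma 9 bounds the following variance by $8n\exp(-d/(3\sigma_1^2))\le\sigma_1^2/2$. Hence $\sigma_1^{(t)}\to0$ and $\mu_1^{(t)}\to X_{a_0}$. It therefore suffices to show that the first E-step is trapped.

**Entering the trap.** Suppose that the initial weights are at least $1/5$, and that $\|\mu_i\|^2$ and all $\langle X_a,\mu_i\rangle$ are $O(\Lambda)$. Suppose also that
$$\sigma_1^2=1+g,\qquad C\sqrt{\Lambda/d}\le g\le1/C,\qquad|\sigma_2^2-1|\le g/4,\qquad|\sigma_3^2-2|\le1/C.\tag{12}$$
Then (11) holds, and $\Gamma_{a1}/d=v_a+O(1/C)$. So $w_{a1},w_{a2}\le e^{-d/10}$ on $I_3$, and $w_{a3}\le e^{-d/20}$ on $I_{12}$.

We have $f(1/(1+x))=x^2/2+O(|x|^3)$. Hence, for $a\in I_{12}$,
$$\Gamma_{a1}-\Gamma_{a2}=d\big[f(\sigma_1^{-2})-f(\sigma_2^{-2})\big]+O(g\sqrt{d\Lambda}+\Lambda)\in[dg^2/3,\ dg^2].$$
Thus $e^{-dg^2}\le w_{a1}\le n^{-11}$ and $w_{a2}\ge1-n^{-10}$ on $I_{12}$.

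Up to an additive constant that does not depend on $a$, the log-ratio $\log(w_{a1}/w_{a2})$ equals $Y_a=\beta V_a+R_a$. Here $V_a=\|X_a'\|^2$ and
$$\beta=\tfrac12(\sigma_2^{-2}-\sigma_1^{-2})\ge g/4,\qquad R_a=\beta x_a^2+\langle X_a,\mu_1/\sigma_1^2-\mu_2/\sigma_2^2\rangle=O(\Lambda).$$
The total responsibility of component 1 on $I_3$ is at most $ne^{-d/10}\le e^{-dg^2}/2000$. So the first E-step is trapped as soon as some $a_0\in I_{12}$ satisfies
$$\sum_{a\in I_{12}\setminus\{a_0\}}e^{Y_a-Y_{a_0}}\le10^{-4}.\tag{13}$$

**Part (a).** The conditions above hold, and $R_a$ depends only on $x_a$. Condition on the labels and the first coordinates. Lemma 10 gives (13) with the stated probability.

**Part (b).** The cells are $\{|x_a|\le\Delta/2\}$, $\{x_a>\Delta/2\}$ and $\{x_a<-\Delta/2\}$. Put $\varrho=\mathbb P(\mathcal N(0,2)>\Delta/2)$. For large $\Delta$,
$$d^{-1/15}\le e^{-\Delta^2/15}\le\varrho\le e^{-\Delta^2/16}.$$
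Let $\alpha_i$ be the fraction of cell $i$ that comes from $I_3$. By binomial tail bounds, with probability $1-O(1/n)$ each cell has at least $n/5$ points, and
$$\varrho/2\le\alpha_1\le2\varrho,\qquad\alpha_2\le\varrho/20,\qquad1-\alpha_3\le\varrho.$$

Given the labels and first coordinates, the cells are fixed and the $X_a'$ are independent centered Gaussians. Since $n\ge d$, the cell means satisfy $\|\mu_i\|^2=O(\Lambda)$ and $\langle X_a,\mu_i\rangle=O(\Lambda)$ with probability $1-O(1/n)$.

By (10), the cell variances are $\sigma_i^2=1+\alpha_i+O(\sqrt{\Lambda/d})$. Here $\Lambda\le2d^{1/4}$, so the error term is negligible compared with $\varrho$. Thus (12) holds with $\varrho/3\le g\le3\varrho$.

The $R_a$ now depend on the whole sample. We therefore apply Lemma 10 with zero shifts and the deterministic slope $\beta_0=\varrho/(C'\Lambda)$, where $C'$ is a large absolute constant. It gives an index $a_0\in I_{12}$ with $\beta_0(V_{a_0}-V_a)\ge1$ for all other $a\in I_{12}$. Since $\beta\ge\varrho/12$,
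$$Y_{a_0}-Y_a\ge C'\Lambda/12-O(\Lambda)\ge\log(10^4n),$$
which implies (13). The total failure probability is
$$O\Big(\frac{\Lambda\sqrt{\log n}}{\varrho\sqrt d}+\frac1n\Big)=O\big(d^{3/8+1/15-1/2}\big)=O(d^{-1/20}).\qquad∎$$
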